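# Near-Minimum-Time Leveling of Open-Channel Networks by Local Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how quickly a network of channels with capacity-limited gates can be leveled when each junction sees only the adjacent water levels. We use a storage model with exact measurements and no transport delay. For constant two-way capacities of bounded asymmetry, we give a local rule, with a deadline as its only parameter, that matches the optimal centralized controller to relative accuracy $\varepsilon$ with an additive delay $O(\tau\ln(1/\varepsilon))$. Here $\tau=n^2$ for $n$ channels of equal area. The guarantee holds for every topology and initial state, and for all convex measures of imbalance at once. The rule uses pumps, and this is unavoidable. For large imbalances, the best worst-case ratio to the minimum leveling time is exactly $\ln(1/\varepsilon)$ for strategies that move water only downhill, even centralized ones, and exactly $1/\varepsilon-1$ for saturating protocols. A second local rule needs no pumps and attains the logarithmic order.

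## I. Introduction

After a storm, the water in an open-channel network (OCN) must be redistributed through gates of limited capacity. A controller that knows the whole network can find the fastest schedule by linear programming. A controller at one junction cannot even tell in which direction it should send water.

Fabris, Bellinazzi, Furlanetto and Cenedese [1] call for an efficient, distributed and topology-independent method for this task. They slow down average consensus by a common gain, recomputed through max-consensus, so that flow limits are respected. They prove exponential convergence and leave faster protocols and directed networks for future work. Their analysis does not compare the protocol with the fastest feasible schedule, which is the comparison we make here.

In network-decentralized flow control, local laws are known to be optimal at steady state [2], [3]. In load balancing, Ghosh et al. [4] prove that a local algorithm has optimal order for the worst initial state of a given imbalance. The closest result to ours is that of Gehrke, Plaxton and Rajaraman [5]. On unit-capacity rings, their local algorithm balances every token distribution in $4\,\mathrm{OPT}+n$ steps. We know of no comparable guarantee for general networks under this information pattern. The restriction on information matters, since agents exchanging arbitrary messages could collect the instance and solve it.

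The static problem is better understood. Among the states reachable in a given time, one minimizes all separable convex measures of imbalance [6]–[8]. Total variation flow, the continuous-time form of greedy leveling, need not pass through that state [8]. Local projections compute it at a linear rate in Euclidean distance [9]–[11].

**Contributions:** Let $T^\star$ be the centralized minimum leveling time.

1. For constant capacities that are equal in both directions, a *forecast protocol* with deadline $T+2\lceil\tau\ln(1/\varepsilon)\rceil$ does as well, up to relative error $\varepsilon$, as any $T$-step schedule (Theorem 1). With arbitrary constant capacities, including one-way gates, its error at the deadline is bounded independently of the initial state. For symmetric capacities, a version with no parameter at all loses a factor of at most 8 (Corollary 1).
2. A *metered protocol* moves water only downhill and needs $O((T^\star+\tau)\ln(1/\varepsilon))$ steps. Capacities may vary without notice above known ratings, with $T^\star$ computed from the ratings (Theorem 2).
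3. For symmetric constant capacities and large imbalances, we determine the exact worst-case slowdown of downhill strategies and of saturating protocols (Theorem 3). The first lower bound covers every volume-conserving consensus protocol with nonnegative weights.

Our basic step is a weighted form of the projection step in [11]. Its analysis adapts the curve method of Lovász and Simonovits [12] and uses Frank–Wolfe comparison steps [13]. Remembering the previous flow is familiar from second-order diffusion [14], and geometric deadlines appear in [15].

**Paper organization:** Sec. II gives the model. Sec. III states the problem and proves the main one-step estimate. Sec. IV presents the protocols, Sec. V gives the exact worst-case laws, and Sec. VI concludes. The remaining proofs are in the Appendix.

## II. Preliminaries

### A. Basic notation

We write $\mathbf 1$ for the all-ones vector, $t_+=\max(t,0)$, and $W(x)=\max x-\min x$. The projection onto an interval $\mathcal W$ is $\operatorname{clip}_{\mathcal W}$. Throughout, $\varepsilon\in(0,1)$.

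### B. Graph-based OCN model

There are $n\ge2$ channels, with levels $x_i$ and surface areas $a_i>0$. Put $A=\sum_i a_i$. Sloping banks are treated in Proposition 2.

Each *gate* $g$ joins a channel $i(g)$ to a junction $j(g)$. Channel $i$ has $d_i\ge1$ gates, and $d_i=2$ in an OCN. Divisible load balancing on a graph is also covered, by treating each edge as a junction with two gates. Define
$$w_g=\frac{a_{i(g)}}{d_{i(g)}},\qquad N=\frac{A}{\min_g w_g}\ge2,\qquad \tau=\frac{N^2}{4},\qquad \rho=1-\frac1\tau .$$
In an OCN, $\tau=(A/\min_i a_i)^2$. It does not depend on the capacities or the topology.

A *flow* is a vector $(q_g)$ that sums to zero at every junction, where $q_g$ is the volume leaving channel $i(g)$. With $(Bq)_i=a_i^{-1}\sum_{i(g)=i}q_g$, the dynamics are
$$x(k+1)=x(k)-Bq(k),\qquad -c_g^U(k)\le q_g(k)\le c_g^D(k). \tag{1}$$
The upload and download capacities $c_g^U,c_g^D$ are finite and nonnegative. A flow within these limits is *admissible*. The volume $\sum_i a_ix_i=A\alpha$ is conserved.

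**Remark 1.** In [1] only the net variation of each channel is limited. Splitting that limit between the two gates enforces it and also limits through-flow. All our comparisons are with the optimum of the gate-limited model (1).

### C. Review of majorization

For $0\le s\le A$ let
$$I_x(s)=\max\Big\{\sum_i\eta_ia_ix_i:\ \eta\in[0,1]^n,\ \sum_i\eta_ia_i=s\Big\}.$$
This function is concave and piecewise linear. Its breakpoints are the weights of the superlevel sets of $x$. The same definition applies to vectors indexed by gates, with weights $w_g$.

For vectors of equal volume, write $x\prec y$ if $I_x\le I_y$. By the Hardy–Littlewood–Pólya theorem [16], this holds exactly when $J_\varphi(x)\le J_\varphi(y)$ for all convex $\varphi$, where $J_\varphi(x)=A^{-1}\sum_i a_i\varphi(x_i)$.

**Definition 1.** For $x,y$ of equal volume, the *gap* of $x$ over $y$ is
$$\Delta(x,y)=\sup_{0<s<A}\frac{(I_x(s)-I_y(s))_+}{\beta(s)},\qquad \beta(s)=\frac A\pi\sin\frac{\pi s}{A}.$$

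Lemma 1 in the Appendix shows that $\Delta(x,y)\le W(x)$. It also shows that, for every convex 1-Lipschitz $\varphi$,
$$\max x-\max y,\quad \min y-\min x,\quad J_\varphi(x)-J_\varphi(y)\quad\text{are all at most }\Delta(x,y). \tag{2}$$
Thus the gap controls the flood peak, the worst shortage and the volume above every threshold.

## III. The role of local averaging in minimum-time leveling

### A. Setup and problem formulation

When capacities are constant, the admissible flows form a convex set $\mathcal Q\ni0$. The states reachable in $T$ steps are then
$$\mathcal R(T)=x(0)-TB\mathcal Q .$$
The minimum leveling time $T^\star$ is the least integer $T$ with $\alpha\mathbf 1\in\mathcal R(T)$. We also put $v=\max_g(c_g^D+c_g^U)/w_g$, which bounds the change of any level in one step.

**Assumption 1.** Each junction knows the current capacities and weights $w_g$ of its own gates, and measures the adjacent levels exactly. Junctions have memory and a common clock. They exchange no messages.

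**Problem 1.** Under Assumption 1, make $\Delta(x(k),y)$ small for every $y\in\mathcal R(T)$ at a time $k$ close to $T$, while keeping all levels in their initial range.

A flow is *downhill* if at no junction does a channel release water while a strictly higher channel receives it.

### B. The junction step

Let $x$ be a level vector, and give each gate a closed interval $\mathcal W_g\ni0$, called its *window*. Each junction $j$ chooses $z_j$ so that the quantities
$$q_g=\operatorname{clip}_{\mathcal W_g}\big(w_g(x_{i(g)}-z_j)\big),\qquad j(g)=j, \tag{3}$$
sum to zero. The sum is continuous and nonincreasing in $z_j$, and has a zero between the lowest and highest adjacent levels. Each term is monotone, so $q$ is unique. We write $q=\operatorname{Step}(x,\mathcal W)$. This flow is downhill with respect to $x$.

The next result says that a local step either does as well as any coordinated step or contracts the gap by $\rho$. For $\xi>0$ define the convex function $\Lambda(x)=\xi^{-1}\ln\big(A^{-1}\sum_i a_ie^{\xi x_i}\big)$. It satisfies
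$$\max x-\xi^{-1}\ln N\le\Lambda(x)\le\max x. \tag{4}$$

**Proposition 1.** Let $q=\operatorname{Step}(x,\mathcal W)$ and $x^+=x-Bq$. Let $q'$ be any flow in the same windows, and put $x'=x-Bq'$. Then $x^+\prec x$, and for every $y$ of the same volume,
$$\Delta(x^+,y)\le\max\{\Delta(x',y),\ \rho\,\Delta(x,y)\}. \tag{5}$$
Moreover,
$$\Lambda(x^+)\le\Lambda(x')+\frac\xi2\max_g\,(q'_g/w_g)^2. \tag{6}$$

*Proof.* Split each channel into equal parts, one per gate. After the exchange, part $g$ has level $p_g=x_{i(g)}-q_g/w_g$. Since $x_i^+$ is the mean of the parts of channel $i$, we have $x^+\prec p$. By (3),
$$p_g>z_{j(g)}\Rightarrow q_g=\max\mathcal W_g,\qquad p_g<z_{j(g)}\Rightarrow q_g=\min\mathcal W_g. \tag{7}$$

Let $E=\{g:p_g>h\}$ and $s=\sum_{g\in E}w_g$. We claim that
$$\sum_{g\in E}q_g\ge\sum_{g\in E}q'_g . \tag{8}$$
It suffices to check each junction. If $z_j\le h$, its gates in $E$ are at their upper limits. If $z_j>h$, its gates outside $E$ are at their lower limits, and both flows sum to zero there. This proves (8). Applied to the zero flow, it also gives $\sum_{g\in E}q_g\ge0$.

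Let $\eta_i$ be the fraction of the gates of channel $i$ that lie in $E$. Then
$$I_p(s)=\sum_i\eta_ia_ix_i-\sum_{g\in E}q_g .$$
If every $\eta_i$ is 0 or 1, then (8) gives
$$I_p(s)\le\sum_i\eta_ia_ix_i'\le I_y(s)+\Delta(x',y)\beta(s).$$

Otherwise put $\mu_i=\min(\eta_i,1-\eta_i)$ and $t=\sum_i\mu_ia_i$, so that $A/N\le t\le A/2$. The vectors $\eta\pm\mu$ lie in $[0,1]^n$ and have weights $s\pm t$. By concavity of $I_y$,
$$I_p(s)\le\frac{I_x(s+t)+I_x(s-t)}2\le I_y(s)+\Delta(x,y)\,\beta(s)\cos\frac{\pi t}A .$$
Here $\cos(\pi t/A)\le\cos(\pi/N)\le\rho$, because $\sin(\pi/2N)\ge\sqrt2/N$ for $N\ge2$.

Let $m$ be the right side of (5). We have shown $I_p\le I_y+m\beta$ at every breakpoint of $I_p$. Since $I_y+m\beta$ is concave, this holds everywhere, which proves (5). Taking $q'=0$ and $y=x$ gives $x^+\prec x$.

Finally put $p'_g=x_{i(g)}-q'_g/w_g$. By (8), $I_p\le I_{p'}$ at the breakpoints of $I_p$, so $x^+\prec p\prec p'$. Hoeffding's lemma [17] states that a random variable $Z$ in an interval of length $2\zeta$ satisfies $\mathbb E e^{\xi Z}\le e^{\xi\mathbb EZ+\xi^2\zeta^2/2}$. Apply it to the values $p'_g$ of each channel, whose mean is $x'_i$, to obtain (6). ∎

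## IV. Distributed implementation of the proposed protocols

### A. The forecast protocol

The first protocol averages the levels that would be reached at the deadline if the current flows were maintained.

> **Algorithm 1** (deadline $K$). Set $q(-1)=0$ and $x(-1)=x(0)$. For $k=0,\dots,K-1$, with $H=K-k$, each junction:
>
> 1. computes $f_i(k)=x_i(k)+H\,(x_i(k)-x_i(k-1))$ for its adjacent channels;
> 2. sets $\mathcal W_g=H\,[-c_g^U-q_g(k-1),\ c_g^D-q_g(k-1)]$;
> 3. applies $q(k)=q(k-1)+H^{-1}\operatorname{Step}(f(k),\mathcal W)$.

Put $\ell=\lceil\tau\ln(1/\varepsilon)\rceil$.

**Theorem 1.** Let the capacities be constant. Algorithm 1 uses admissible flows and satisfies $x(k)\prec x(0)$ for all $k\le K$. In particular, levels stay in their initial range. Moreover:

**(a)** Suppose $\kappa^{-1}c_g^U\le c_g^D\le\kappa c_g^U$ for all $g$ and some $\kappa\ge1$. If $K\ge T+(1+\kappa)\ell$, then every $y\in\mathcal R(T)$ satisfies
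$$\Delta(x(K),y)\le\varepsilon\,\Delta(x(0),y).$$

**(b)** For arbitrary capacities, including one-way gates, every $y\in\mathcal R(K)$ satisfies
$$\Delta(x(K),y)\le\frac\tau K\,\Delta(x(0),y)\le2\tau v .$$

**(c)** In the setting of (b),
$$\max x(K)\le\max y+3v\sqrt{K\ln(K+1)\ln N}.$$

For symmetric capacities, any deadline $K\ge T^\star+2\ell$ therefore gives $\|x(K)-\alpha\mathbf 1\|_\infty\le\varepsilon W(x(0))$. Part (c) remains useful on networks so large that $\tau$ exceeds $K$.

**Remark 2.** Suppose an unknown constant inflow $\gamma\in\mathbb R^n$ is added to (1), and $x(-1)=x(0)-\gamma$ is measured with the gates closed. Then $x(k)+(K-k)\gamma$ follows the protocol without inflow. Parts (a)–(c) hold with $x(0)+K\gamma$ in place of $x(0)$.

**Remark 3.** No schedule, even a centralized one, is nearly optimal for all deadlines. Take three unit-area channels in a row, with junction capacities 4 and 1, and $x(0)=m(-12,9,3)$. Peak $4m$ is reachable at time $m$, and peak 0 at time $3m$. If the third channel has not gained water by time $m$, the second has level at least $5m$ at that time. If it has gained water, its own level exceeds $m$ at time $3m$. One of the two optima is missed by at least $m$.

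The deadline can nevertheless be removed at the cost of a constant factor.

**Corollary 1.** Let the capacities be constant and symmetric. Restart Algorithm 1 at times $0,1,4,16,\dots$, each time with the next restart as deadline. Then for all $T$, all $\varepsilon$ and all $y\in\mathcal R(T)$,
$$\Delta(x(k),y)\le\varepsilon\,\Delta(x(0),y)\qquad\text{whenever }k\ge8T+16\ell .$$

### B. The metered protocol

Algorithm 1 may send water uphill. The second protocol averages the actual levels, but limits the net volume passed by each gate so that a transfer in the wrong direction can be undone quickly. Each gate has a fixed rating $c_g\ge0$ and a meter $u_g(k)=\sum_{l<k}q_g(l)$.

> **Algorithm 2** (parameter $\theta>0$). At each time $k$, apply $q(k)=\operatorname{Step}(x(k),\mathcal W)$ with
> $$\mathcal W_g=\big\{q\in[-c_g^U(k),c_g^D(k)]:\ |u_g(k)+q|\le\theta(k+1)c_g\big\}.$$

By induction $|u_g(k)|\le\theta kc_g$, so each window contains zero.

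**Theorem 2.** For arbitrary time-varying capacities, Algorithm 2 uses admissible downhill flows and satisfies $x(k+1)\prec x(k)$.

Suppose also that $c_g^D(k),c_g^U(k)\ge c_g$ for all $g,k$, and let $\theta=1/\ln(1/\varepsilon)$. Let $y=x(0)-Bu^\star$, where $u^\star$ is any flow with $|u_g^\star|\le Tc_g$ for all $g$. Then
$$\Delta(x(k),y)\le\varepsilon\,\Delta(x(0),y)\qquad\text{whenever }k\ge4.5\max(T,\tau)\ln(1/\varepsilon).$$

If the capacities also stay below $\kappa c_g$, this covers every $T$-step schedule, including one that knows the future, with $\kappa T$ in place of $T$.

### C. Sloping banks

The channels in [1] are trapezoidal. More generally, let channel $i$ of an OCN hold volume $V_i(h)$ at level $h$. Assume that $V_i$ is continuously differentiable with $0<a^-\le V_i'\le a^+$ on the initial range of levels.

In (3), replace $w_g(x_i-z_j)$ by $(V_i(x_i)-V_i(z_j))/2$. In Algorithm 1, extrapolate volumes instead of levels. Let $\alpha$ be the common level with the given total volume, and define
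$$\Phi(x)=\sum_i\int_\alpha^{x_i}(h-\alpha)V_i'(h)\,dh .$$

**Proposition 2.** Both modified protocols conserve volume and keep levels in their initial range. For the target $y=\alpha\mathbf 1$, the error bounds of Theorems 1(a) and 2 hold with $\Phi^2$ in place of $\Delta(\cdot,y)$ and with $\tau=2n^2a^+/a^-$.

## V. Worst-case networks

We return to model (1), on connected networks with positive, constant and symmetric capacities. A *strategy* assigns an admissible schedule to each network and initial state, and may use full information.

Let $K_\varepsilon(x)$ be the first time at which the schedule started at $x$ has spread at most $\varepsilon W(x)$. The *slowdown* of the strategy is
$$S(\varepsilon)=\sup\ \limsup_{M\to\infty}\frac{K_\varepsilon(Mx)}{T^\star(Mx)},$$
where the supremum is over networks and nonconstant $x$. The limit removes additive terms such as $\tau$.

A *canal* is a row of channels in which the two gates of each interior junction have the same capacity. Two broad classes of strategies are downhill on canals:

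- Protocols $x(k+1)=Q(k)x(k)$, where $Q(k)$ is stochastic, couples only adjacent channels and satisfies $a^\top Q(k)=a^\top$. The flow from $i-1$ to $i$ is then $a_iQ_{i,i-1}(x_{i-1}-x_i)$, however the weights are chosen.
- Controllers that never increase $\sum_i a_ix_i^2$, whichever junctions fail to act. An uphill transfer executed alone would increase this sum.

Call a strategy *saturating* if there is a function $b(c)\in[0,c]$ with the following property on every canal. The flow across a junction of capacity $c$ is at most $b(c)$ in modulus. It tends to $b(c)$ in the downhill direction as the level difference grows, uniformly in time and in the initial state. This includes sign consensus, saturated consensus, and every gate law $F(x_{i-1}-x_i,c)$ that is odd and nondecreasing in its first argument.

**Theorem 3.**

**(a)** Every strategy that is downhill on canals has $S(\varepsilon)\ge\ln(1/\varepsilon)$. A centralized strategy that is downhill on all networks attains equality.

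**(b)** Every saturating strategy has $S(\varepsilon)\ge1/\varepsilon-1$. Step (3), with the full capacity intervals as windows, attains equality.

The results compare as follows.

| Strategy | Pumps | Slowdown |
|---|---|---|
| Best saturating protocol | no | $1/\varepsilon-1$ |
| Algorithm 2 (local) | no | $\le4.5\ln(2/\varepsilon)$ |
| Best centralized downhill strategy | no | $\ln(1/\varepsilon)$ |
| Algorithm 1 with restarts (local) | yes | $\le8$ |
| Algorithm 1 with deadline $T^\star+2\lceil\tau\ln(2/\varepsilon)\rceil$ (local) | yes | $\le1$ |

## VI. Conclusions and continuing research

For constant symmetric capacities and a given deadline, restricting each junction to adjacent levels costs only an additive delay. Giving up pumps costs a logarithmic factor in the worst case, even with full information, and one meter per gate suffices to attain that order.

We do not claim that the overhead $\tau$ or the constants 8 and 4.5 are optimal. The forecast amplifies measurement noise, so Algorithm 1 is best viewed as a reference generator in the sense of [1]. Noise and transport delay remain to be studied.

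## Appendix

### A. Preliminary lemma

**Lemma 1.** The gap is convex in its first argument, satisfies the triangle inequality, and vanishes exactly when $x\prec y$. It satisfies (2), and
$$\Delta(x,y)\le\min\{W(x),\,2\|x-y\|_\infty\}.$$

*Proof.* The first sentence follows from the definition, since $I_x(s)$ is a maximum of linear functions of $x$.

Write $\Delta=\Delta(x,y)$. Comparing slopes in $I_x\le I_y+\Delta\beta$ at $0$ and $A$ gives the first two bounds in (2). The function $I_y+\Delta\beta$ is the integral of the nonincreasing function $I_y'(s)+\Delta\cos(\pi s/A)$. The integral form of the Hardy–Littlewood–Pólya theorem gives
$$J_\varphi(x)\le\frac1A\int_0^A\varphi\big(I_y'(s)+\Delta\cos(\pi s/A)\big)\,ds\le J_\varphi(y)+\Delta .$$

Next, $\sin\pi t\ge\pi t(1-t)$ on $[0,1]$, so $\beta(s)\ge s(A-s)/A\ge\frac12\min(s,A-s)$. The last claim now follows from
$$I_x(s)-I_y(s)\le I_x(s)-\alpha s\le W(x)\,s(A-s)/A$$
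and $I_x(s)-I_y(s)\le I_{x-y}(s)\le\|x-y\|_\infty\min(s,A-s)$. ∎

### B. Convergence analysis

**Proof of Theorem 1.** Admissibility follows from the windows. Extend the definition of $f(k)$ to $k=K$, so that $f(0)=x(0)$ and $f(K)=x(K)$. By (1),
$$f(k)=x(k)-HBq(k-1),\qquad f(k+1)=x(k)-HBq(k).$$
Thus $f(k+1)$ is the outcome of a junction step from $f(k)$.

The flows in the windows of this step are $H(\tilde q-q(k-1))$ with $\tilde q\in\mathcal Q$. Their outcomes form the set
$$x(k)-HB\mathcal Q, \tag{9}$$
which is the set of states still reachable at the deadline.

Proposition 1 gives $f(k+1)\prec f(k)$. Since $x(k+1)=(1-1/H)x(k)+f(k+1)/H$, convexity gives $x(k)\prec x(0)$ for all $k$.

*(a)* Write $y=x(0)-Bu^\star$ with $u^\star\in T\mathcal Q$, and $x(k)=x(0)-Bu(k)$ with $u(k)\in k\mathcal Q$. We have $-\mathcal Q\subseteq\kappa\mathcal Q$. Hence, for $k<\ell$,
$$u^\star-u(k)\in(T+\kappa k)\mathcal Q\subseteq H\mathcal Q ,$$
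so $y$ belongs to (9). Apply (5) with $x'=y$. The gap $\Delta(f(k),y)$ contracts by $\rho$ in each of the first $\ell$ steps, and it never increases afterwards. Finally $\rho^\ell\le\varepsilon$.

*Preparation for (b) and (c).* Write $y=x(0)-KBq^\star$ with $q^\star\in\mathcal Q$. The target $y$ may cease to be reachable, so we follow the moving target $y(k)=x(k)-HBq^\star$. It belongs to (9) and satisfies
$$y(0)=y,\qquad y(K)=x(K),\qquad y(k+1)=(1-1/H)\,y(k)+f(k+1)/H .$$
Let $G$ be convex with $G(y)=0$, and put $F_k=G(f(k))$. Define
$$m_0=0,\qquad e_0=F_0/K,\qquad e_{k+1}=(F_{k+1}-m_k)/H,\qquad m_{k+1}=m_k+e_{k+1}.$$
Induction and convexity give
$$F_k=m_k+(K-k)e_k,\qquad G(y(k))\le m_k,\qquad G(x(K))\le\sum_{k=1}^Ke_k. \tag{10}$$

*(b)* Take $G=\Delta(\cdot,y)$, so that $m_k\ge0$. By (5) with $x'=y(k)$, we have $F_{k+1}\le\max(m_k,\rho F_k)$. Therefore $e_{k+1}\le\rho\,(e_k)_+$, and $e_k\le\rho^kF_0/K$. Summing gives the first inequality. The second follows from Lemma 1 and $\|x(0)-y\|_\infty\le Kv$.

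*(c)* Take $G=\Lambda-\Lambda(y)$. Compare with the flow $\lambda H(q^\star-q(k-1))$, where $\lambda=2/(k+2)$. Its outcome is $(1-\lambda)f(k)+\lambda y(k)$. By (6),
$$F_{k+1}\le(1-\lambda)F_k+\lambda m_k+\xi\lambda^2H^2v^2/2 .$$
With $C=\xi Kv^2$, this yields $e_{k+1}\le(1-\lambda)e_k+\lambda^2C/2$. By induction, $e_k\le2C/(k+2)$ for $k\ge1$. Now (4) and (10) give
$$\max x(K)-\max y\le2\xi Kv^2\ln(K+1)+\xi^{-1}\ln N .$$
Optimizing over $\xi$ proves the claim. ∎

**Proof of Corollary 1.** Let $4m$ be the largest power of 4 not exceeding $k$. Then $16m>k$, so $3m\ge(T+m)+2\ell$. By symmetry of the capacities, $y$ is reachable from $x(m)$ in $T+m$ steps. Theorem 1(a) gives $\Delta(x(4m),y)\le\varepsilon\Delta(x(m),y)$. It remains to use $x(m)\prec x(0)$ and $x(k)\prec x(4m)$. ∎

**Proof of Theorem 2.** The first assertion follows from (3) and Proposition 1. Put $\bar T=\max(T,\tau)$ and $k_0=\lfloor\bar T/\theta\rfloor$. For $l\ge k_0$, consider
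$$q'=\lambda_l\,(u^\star-u(l)),\qquad \lambda_l=\frac1{\bar T+\theta l}\le\frac1\tau .$$
We have $|q'_g|\le c_g$. Also $u_g(l)+q'_g$ is a convex combination of $u_g(l)$ and $u_g^\star$, both of modulus at most $\theta(l+1)c_g$. So $q'$ lies in the windows.

Its outcome is $(1-\lambda_l)x(l)+\lambda_ly$. By (5) and convexity,
$$\Delta(x(l+1),y)\le(1-\lambda_l)\,\Delta(x(l),y).$$
The gap does not increase before $k_0$. For $k\ge4.5\,\bar T/\theta$,
$$\sum_{l=k_0}^{k-1}\lambda_l\ge\frac1\theta\ln\frac{\bar T+\theta k}{\bar T+\theta k_0}\ge\frac1\theta\ln\frac{5.5}{2}\ge\ln\frac1\varepsilon .\qquad∎$$

**Proof of Proposition 2.** Extend each $V_i$ linearly outside the initial range. Regard the $i$-th term $\Phi_i$ of $\Phi$ as a function of the volume $\nu_i$. Its derivative is $x_i-\alpha$, and its second derivative lies in $[1/a^+,1/a^-]$.

The part levels $p_g=V_{i(g)}^{-1}(\nu_{i(g)}-2q_g)$ lie between $x_{i(g)}$ and $z_{j(g)}$. The remaining operations in both protocols are convex combinations of volumes, so the range is preserved.

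The part levels also satisfy (7). These are the optimality conditions for minimizing
$$\tfrac12\sum_g\Phi_{i(g)}(\nu_{i(g)}-2q_g)$$
over flows in the windows. By convexity, the new value $\Phi^+$ is at most this minimum. In particular $\Phi^+\le\Phi$.

Suppose that a flow $u$ would level the network, and that $\lambda u$ lies in the windows for some $0<\lambda\le1/\tau$. Put $e_i=\nu_i-V_i(\alpha)$. As in [10], we use a path decomposition. Deleting cycles from $u$ moves each entry toward zero and leaves $|u_g|\le\|e\|_1/2$. Then
$$\sum_gu_g^2\le n^2\|e\|_2^2/2\le n^2a^+\Phi .$$
Taylor's formula and the inequality $e_i(x_i-\alpha)\ge\Phi_i$ give
$$\Phi^+\le\Phi-\lambda\sum_ie_i(x_i-\alpha)+\frac{\lambda^2}{a^-}\sum_gu_g^2\le(1-\lambda/2)\,\Phi .$$
Hence $\Phi^2$ contracts by $e^{-\lambda}$. Use this with $\lambda=1/\tau$ in the proof of Theorem 1(a), and with $\lambda=\lambda_l$ in the proof of Theorem 2. ∎

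### C. Proof of Theorem 3

**Upper bounds.** Let $T=T^\star$, and let $u^\star\in T\mathcal Q$ level the network.

For (a), apply (3) with windows equal to the capacity interval intersected with the segment between $0$ and $u_g^\star-u_g(k)$. Then $u_g(k)$ stays between $0$ and $u_g^\star$. Put $\lambda_k=1/T$. For (b), use the full capacity intervals and put $\lambda_k=1/(T+k)$.

In both cases $\lambda_k(u^\star-u(k))$ lies in the windows. By (6),
$$\Lambda(x(k+1))-\alpha\le(1-\lambda_k)\big(\Lambda(x(k))-\alpha\big)+\xi v^2/2 .$$
Iterate, apply (4), optimize $\xi$, and repeat for $-x$. This gives
$$W(x(k))\le W(x(0))\prod_{l<k}(1-\lambda_l)+2v\sqrt{2k\ln N}.$$
The product is at most $e^{-k/T}$ in (a), and at most $T/(T+k)$ in (b). For $x(0)=Mx$, both $T$ and $W(x(0))$ have order $M$, while the last term is $O(\sqrt M)$ for $k=O(M)$. Both upper bounds follow.

**The canal.** In case (a), put $b(c)=c$ and $\psi(t)=1$. In case (b), put $\psi(t)=1+t$. We may assume $b(c)>0$ for all $c>0$, since otherwise some two-channel network never levels.

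Fix $r\ge2$ and $\sigma,\delta\in(0,1)$. Take channels $0,\dots,r$, with junction $i$ between channels $i-1$ and $i$. Define its capacity $c_i$ by
$$c_1=1,\qquad b_i=b(c_i),\qquad c_{i+1}=\delta b_i ,$$
and set $b_{r+1}=0$. Thus $b_{i+1}\le\delta b_i$. Choose levels and areas
$$h_i=\sigma^{i-1},\quad a_i=\frac{b_i-b_{i+1}}{h_i}\quad(1\le i\le r),\qquad h_0=-\delta,\quad a_0=\frac{b_1}\delta .$$
The total volume is zero, $W(h)=1+\delta$, and $\sum_{l\ge i}a_lh_l=b_i$ for $i\ge1$. Sending $b_i$ per step through junction $i$ toward channel 0 shows that $T^\star(Mh)\le M$ for integer $M$.

**The limit.** Start the strategy at $Mh$, interpolate linearly, and consider $x(Mt)/M$. These functions are uniformly Lipschitz, so a subsequence converges locally uniformly to some $X(t)$. Put $Y_i=\sum_{l\ge i}a_lX_l$ and $Y_{r+1}=0$. The definitions of the two classes give:

- (P1) $Y_i(0)=b_i$, and $Y_i$ is $b_i$-Lipschitz.
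- (P2) $Y_i-b_i\psi$ is nondecreasing on any interval where $X_{i-1}>X_i$.

Let $\omega=(1-\sigma)(1-\delta)$ and $t_1=0$. Define $t_{i+1}$ by
$$\psi(t_i)-(t_{i+1}-t_i)=(1-\omega)\,\psi(t_{i+1}).$$
Then $t_i=(i-1)\omega$ in (a), and $1+t_i=(1-\omega/2)^{1-i}$ in (b).

**Claim.** On $[0,t_i]$ we have $Y_l\ge b_l\psi$ for all $l\ge i$.

This holds for $i=1$. Assume it for some $i<r$. By (P1), for $t<t_{i+1}$,
$$Y_i(t)>(1-\omega)\,b_i\psi(t)\ge(b_{i+1}+a_ih_{i+1})\,\psi(t). \tag{11}$$
Let $t'\le t_{i+1}$ be the last time up to which $Y_l\ge b_l\psi$ holds for all $l>i$. Suppose $t'<t_{i+1}$, and take any $l$ with $i<l\le r$ and $Y_l(t')=b_l\psi(t')$. At time $t'$,
$$X_l=\frac{Y_l-Y_{l+1}}{a_l}\le h_l\psi<\frac{Y_{l-1}-Y_l}{a_{l-1}}=X_{l-1}.$$
The strict inequality follows from (11) if $l=i+1$, and from $h_{l-1}>h_l$ otherwise. By (P2), $Y_l\ge b_l\psi$ persists beyond $t'$. The inequalities that are strict at $t'$ persist by continuity. This contradicts the choice of $t'$ and proves the claim.

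**Conclusion.** In case (a), the claim gives $X_r\ge h_r$ on $[0,t_r]$. In case (b), (P1) forces equality in the claim, so $X_i(t)=h_i(1+t)$ on $[0,t_i]$. The numbers $h_i(1+t_{i-1})$ decrease with $i$, because $\sigma<1-\omega/2$. Since $\min X\le0$, both cases give
$$W(X(t))\ge h_r\,\psi(t_{r-1})\qquad\text{for }0\le t\le t_r .$$
By uniform convergence, $S(\varepsilon)\ge t_r$ whenever $h_r\psi(t_{r-1})>\varepsilon(1+\delta)$.

Take $\sigma=e^{-L/r}$ with $L>0$, and let $r\to\infty$.

- In (a), $t_r\to L(1-\delta)$ and $h_r\to e^{-L}$. Let $\delta\downarrow0$ and then $L\uparrow\ln(1/\varepsilon)$. This gives $S(\varepsilon)\ge\ln(1/\varepsilon)$.
- In (b), $1+t_r\to e^{L(1-\delta)/2}$ and $h_r\psi(t_{r-1})\to e^{-L(1+\delta)/2}$. Let $\delta\downarrow0$ and then $L\uparrow2\ln(1/\varepsilon)$. This gives $S(\varepsilon)\ge1/\varepsilon-1$. ∎

## References

[1] M. Fabris, M. D. Bellinazzi, A. Furlanetto, and A. Cenedese, "Adaptive consensus-based reference generation for the regulation of open-channel networks," arXiv:2307.12233, 2023.

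[2] D. Bauso, F. Blanchini, L. Giarré, and R. Pesenti, "The linear saturated decentralized strategy for constrained flow control is asymptotically optimal," *Automatica*, vol. 49, pp. 2206–2212, 2013.

[3] F. Blanchini, C. A. Devia, G. Giordano, R. Pesenti, and F. Rosset, "Fair and sparse solutions in network-decentralised flow control," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[4] B. Ghosh et al., "Tight analyses of two local load balancing algorithms," *SIAM J. Comput.*, vol. 29, pp. 29–64, 1999.

[5] J. Gehrke, C. G. Plaxton, and R. Rajaraman, "Rapid convergence of a local load balancing algorithm for asynchronous rings," in *Proc. WDAG*, LNCS 1320, 1997.

[6] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, 1980.

[7] B. Hajek, "Performance of global load balancing by local adjustment," *IEEE Trans. Inf. Theory*, vol. 36, no. 6, 1990.

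[8] C. Kirisits, O. Scherzer, and E. Setterqvist, "Invariant φ-minimal sets and total variation denoising on graphs," arXiv:1807.10514, 2018.

[9] R. Nishihara, S. Jegelka, and M. I. Jordan, "On the convergence rate of decomposable submodular function minimization," arXiv:1406.6474, 2014.

[10] A. Ene, H. L. Nguyen, and L. A. Végh, "Decomposable submodular function minimization: Discrete and continuous," arXiv:1703.01830, 2017.

[11] P. Li and O. Milenkovic, "Revisiting decomposable submodular function minimization with incidence relations," arXiv:1803.03851, 2018.

[12] L. Lovász and M. Simonovits, "The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume," in *Proc. FOCS*, 1990.

[13] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, vol. 3, 1956.

[14] S. Muthukrishnan, B. Ghosh, and M. H. Schultz, "First- and second-order diffusive methods for rapid, coarse, distributed load balancing," *Theory Comput. Syst.*, vol. 31, 1998.

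[15] M. Groß, J.-P. W. Kappmeier, D. R. Schmidt, and M. Schmidt, "Approximating earliest arrival flows in arbitrary networks," in *Proc. ESA*, 2012.

[16] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
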